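# Variance and memory with shift register scramblings

Claude

*Autonomous unpublished manuscript*

This paper studies how small the variance of scrambled net quadrature can be when a matrix scramble remembers little about the digits it has read. The nets are the first $n=b^m$ points of a Sobol', Faure or Niederreiter sequence in a prime base $b$. Striped matrix scrambling remembers one digit and has variance $O(n^{-4})$ for smooth univariate integrands. We show that it loses this rate in dimension 2. In every fixed dimension, explicit shift registers of fixed length restore the rate $O(n^{-4})$, with no logarithmic factor, for integrands with square integrable mixed derivatives of order up to two in each variable. No affine matrix scramble with bounded memory has a better rate, even for one fixed analytic integrand. For smooth enough integrands, memory of order $\log\log n$ digits is necessary and sufficient for any higher power of $1/n$.

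Additional Key Words and Phrases: Digital nets, Higher order convergence, Randomized quasi-Monte Carlo

## 1. INTRODUCTION

Our aim is to find out how far the striped matrix scrambling of Owen [2003] can be improved. That scramble replaces the digits of a point by weighted running sums and then adds a random shift. For the van der Corput sequence it lowers the variance from the order $n^{-3}$ of nested uniform scrambling to $O(n^{-4})$. Owen left open what happens in dimension $d>1$, and whether more randomness could bring further cancellation.

We estimate $I=\int_{[0,1)^d}f(x)\,dx$ by $\hat I=n^{-1}\sum_{i=0}^{n-1}f(x_i)$. Here $b$ is prime, $n=b^m$, and the $x_i$ are scrambled versions of the first $n$ points $a_i$ of a Sobol', Faure or Niederreiter sequence. Let $W^\alpha$ be the space of functions with
$$\|f\|_{W^\alpha}^2=\sum_{\nu\in\{0,\dots,\alpha\}^d}\int(\partial^\nu f)^2\,dx<\infty .$$

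A running sum carries just one digit from each position to the next. We call the number of digits carried the *memory* of a scramble, and prove the following results.

1. On Sobol' and Faure points with $d\ge2$, striped matrix scrambling has variance at least of order $n^{-2-\log_b(b-1)}$ for $f(x)=x_1x_2$. This exponent is sharp, and it is worse than that of nested scrambling in every base (Proposition 3.1).
2. Every affine matrix scramble with bounded memory has variance at least of order $n^{-4}$ for $f(x)=\exp(x_1)$, however much randomness it uses (Proposition 3.2).
3. For every $d$ there is an explicit scramble with bounded memory, independent of $n$, whose variance is $O(n^{-4})$ on $W^2$ (Proposition 3.5). This is the main result.
4. For each integer $\alpha\ge3$, explicit scrambles depending on $n$, with memory $O(\log\log n)$, have variance $O(n^{-2\alpha}(\log n)^\kappa)$ on $W^\alpha$ for some $\kappa$. That order of memory is necessary (Proposition 3.7).
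5. For the binary van der Corput sequence and matrix scrambles with $O((\log n)^\theta)$ states, the best variance exponent for smooth integrands is exactly $4\lfloor\theta\rfloor+4$ (Proposition 3.8).

Several other methods improve on the nested uniform rate $n^{-3}(\log n)^{d-1}$ of Owen [1997]. Adjoining local reflections gives $O(n^{-3-2/d+\epsilon})$ [Owen 2008]. Dick [2011] obtains $O(n^{-2\alpha-1+\epsilon})$ for smoothness $\alpha$ by interlacing a scrambled net of dimension $\alpha d$. Medians over random matrices also converge at higher order [Goda et al. 2022; Pan 2024; Goda et al. 2026]. Harase [2014] and L'Ecuyer et al. [2024] search for good scrambling matrices by computer.

Interlacing and medians give better rates on a given $W^\alpha$ than ours, but neither is a limited memory scramble of the given net. To our knowledge, no explicit scramble was previously shown to turn Sobol' or Faure points of arbitrary dimension into higher order nets, and the memory needed had not been determined.

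Section 2 describes the scrambles and prepares the Walsh analysis. Section 3 begins with the striped matrix example and then gives the lower bound and the constructions. Section 4 lists some questions that remain.

## 2. SCRAMBLING WITH LIMITED MEMORY

Digits and polynomial coefficients lie in the field $\mathbb Z_b$. Implied constants may depend on $b$, $d$, $\alpha$ and the sequence. They do not depend on $m$ or on a Walsh index.

### 2.1 Sequences and scrambles

*Definition 2.1.* Let $p_1,\dots,p_d\in\mathbb Z_b[z]$ be distinct monic irreducible polynomials of degrees $e_j$, and put $e=\sum_je_j$. Let $y_{j1},\dots,y_{je_j}$ be a basis of the polynomials of degree below $e_j$, and set $y_{j,c+e_j}=y_{jc}$. A *classical sequence* is the digital sequence whose $j$th generator matrix has, as row $c$, the coefficients of $z^{-1},z^{-2},\dots$ in
$$y_{jc}\,p_j^{-\lceil c/e_j\rceil}.$$

This includes the Niederreiter sequences, and the Faure sequences with $p_j=z-(j-1)$. It also includes Sobol' sequences with any valid initial direction numbers, because Sobol's recurrence says that row $c+e_j$ is row $c$ divided by $p_j$. See Niederreiter [1992], Tezuka [1995] and Faure and Lemieux [2016]. Coordinate $j$ of the first $b^m$ points has no nonzero digits beyond position $m+e_j-1$.

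An *affine matrix scramble* sends the digit vector $a$ of coordinate $j$ to $M_ja+C_j$. The matrix $M_j$ is lower triangular with nonzero diagonal, and may be random. The digits of the $C_j$ are uniform, and independent of each other and of the matrices. Such scrambles preserve the $(t,d)$-sequence property and make $\hat I$ unbiased.

*Definition 2.2.* A matrix has *memory* at most $r$ if, for every $c$, its submatrix with rows $c+1,c+2,\dots$ and columns $1,\dots,c$ has rank at most $r$. A scramble has memory at most $r$ if every $M_j$ does so with probability one.

The effect of the first $c$ input digits on all later output digits then takes at most $b^r$ values. We call $b^r$ the number of *states*. Storage for the entries of $M_j$ is not counted.

Positional linear scrambling has memory 0. Affine striped matrix (ASM) scrambling has $(Ma)_c=\sum_{l\le c}h_la_l$, with all $h_l$ in all coordinates independent and uniform on the nonzero digits. Its memory is 1. The scrambles of Matoušek [1998] and of Tezuka and Faure [2003] have unbounded memory.

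*Definition 2.3.* Let $g_j(X)=1+\sum_{l\ge1}g_{jl}X^l$ be nonconstant polynomials. The *shift register scramble* has $M_ja=\bar a$, where $\bar a_c=0$ for $c\le0$ and
$$\bar a_c=a_c-\sum_{l\ge1}g_{jl}\,\bar a_{c-le_j},\qquad c\ge1 .$$
We write $\gamma_j(z)=g_j(p_j(z))$, $\Gamma=\prod_j\gamma_j$ and $\Lambda=\deg\Gamma\ge e$.

The memory is at most $\Lambda$. With fixed $g_j$, the work is proportional to the number of digits produced. Binary ASM scrambling of the van der Corput sequence is the case $g_1=1+X$.

### 2.2 Dual vectors

A Walsh index $k$ consists of $d$ finitely supported digit sequences $(k_{jc})_{c\ge1}$. Its Walsh function is $\mathrm{wal}_k(x)=\omega^{\sum_{j,c}k_{jc}x_{jc}}$, where $\omega=\exp(2\pi\sqrt{-1}/b)$ and $x_{jc}$ is digit $c$ of coordinate $j$. Let $c_{j1}>c_{j2}>\cdots$ be the positions of the nonzero digits of $k$ in coordinate $j$, continued by zeros once these run out. Following Dick [2008], put
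$$\mu_\alpha(k)=\sum_{j=1}^d(c_{j1}+\dots+c_{j\alpha}).$$

Parseval's identity, applied to the random shift, gives
$$V(\hat I)=\sum_{k\ne0}|\hat f(k)|^2\,E\Bigl|\frac1n\sum_{i=0}^{n-1}\mathrm{wal}_k(Ma_i)\Bigr|^2, \tag{1}$$
where $Ma_i$ is treated as a formal array of digits. We call $k\neq0$ *dual* if $\mathrm{wal}_k(Ma_i)=1$ for all $i<n$. For a digital net the inner average in (1) is 0 for all other $k\ne0$.

The *shape* $A$ and the *excess* $D$ of $k$ are given by
$$A_j=\lceil c_{j1}/e_j\rceil,\qquad D=\sum_je_jA_j-m .$$
Thus $\mu_1(k)\ge m+D-e$, and at most $(m+D+1)^{d-1}$ shapes have excess $D$. We also write
$$\langle k\rangle_j=\sum_ck_{jc}\,y_{jc}\,p_j^{-\lceil c/e_j\rceil}.$$

LEMMA 2.4. *Fix a classical sequence and matrices $M_j$. The dual vectors $k$ correspond injectively to rational functions*
$$R=Q\Big/\prod_jp_j^{A_j},\qquad 0\le\deg Q<D,$$
*whose pole at $p_j$ has order exactly $A_j$ whenever $A_j\ge1$. In particular $D\ge1$, and at most $b^D$ dual vectors have a given shape. For a shift register scramble,*
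$$\gamma_jR-\langle k\rangle_j\quad\text{has no pole at }p_j. \tag{2}$$

**Proof:** Let $v$ have components $M_j^{\mathsf T}k_j$. It has the same shape as $k$. Put $R=\sum_j\langle v\rangle_j$. Uniqueness of partial fractions shows that $R$ determines $v$ and has the stated poles. The index $k$ is dual exactly when the coefficients of $z^{-1},\dots,z^{-m}$ in $R$ vanish, which means $\deg Q<D$.

For a shift register, $k_{jc}=v_{jc}+\sum_lg_{jl}v_{j,c+le_j}$. Moving all digits back by $e_j$ positions multiplies $\langle v\rangle_j$ by $p_j$, up to a polynomial. So $\langle k\rangle_j-\gamma_j\langle v\rangle_j$ is a polynomial, and (2) follows. □

### 2.3 Walsh coefficients

Call $k$ and $k'$ *linked* if $k_{jc}=k'_{jc}$ for all $j$ and all $c<\min(c_{j2},c'_{j2})$. Put
$$\xi(k,k')=\sum_j\max(c'_{j3}-c_{j2},\,0).$$
Part (a) below is due to Dick [2008]. Part (b) is a form of the sparsity used by Goda et al. [2016]. We prove both by repeated integration, as in Suzuki and Yoshiki [2016].

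LEMMA 2.5. *(a) If $f\in W^\alpha$, then $|\hat f(k)|=O(\|f\|_{W^\alpha}b^{-\mu_\alpha(k)})$.*

*(b) If $f\in W^2$ and $\mathcal K$ is a finite set of indices, then*
$$\sum_{k\in\mathcal K}|\hat f(k)|^2=O\Bigl(\|f\|_{W^2}^2\,\max_{k\in\mathcal K}\sum_{\substack{k'\in\mathcal K\\ \text{linked to }k}}b^{-\mu_2(k)-\mu_2(k')-\xi(k,k')}\Bigr).$$

**Proof:** First take $d=1$. Let $\psi=\overline{\mathrm{wal}_k}$, and let $J$ denote integration from 0. When $c_\nu\ge1$, two statements hold by induction on $\nu$:

- $J^{\nu-1}\psi$ integrates to zero over each $b$-adic interval of length $b^{1-c_\nu}$.
- $J^\nu\psi$ is the conjugate Walsh function of the digits of $k$ before position $c_\nu$, times a function of period $b^{1-c_\nu}$ that vanishes at 0 and 1.

Indeed, the periodic factor of $J^{\nu-1}\psi$ has period $b^{-c_\nu}$, so summing over digit $c_\nu$ of $x$ gives the first statement. Integrating gives the second. Consequently $|J^\nu\psi|\le b^{\nu-\mu_\nu(k)}$ for every $\nu$.

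Integration by parts yields
$$\hat f(k)=\sum_{\nu=1}^{\alpha}(-1)^{\nu-1}f^{(\nu-1)}(1)\,J^\nu\psi(1)+(-1)^\alpha\int_0^1f^{(\alpha)}J^\alpha\psi\,dx .$$
A boundary term is nonzero only if $c_\nu=0$, and then $\mu_\nu(k)=\mu_\alpha(k)$. Use the equivalent squared norm $\sum_{\nu<\alpha}|f^{(\nu)}(1)|^2+\int|f^{(\alpha)}|^2$. In that norm the representer of $f\mapsto\hat f(k)$ has length $O(b^{-\mu_\alpha(k)})$.

Now let $\alpha=2$, and consider the inner product of the representers of $k$ and $k'$.

Suppose they are not linked, and put $l=\min(c_2,c_2')-1\ge1$. The boundary terms vanish. The product $J^2\psi\,\overline{J^2\psi'}$ is a nonconstant Walsh function of the first $l$ digits times a function of period $b^{-l}$. So the inner product is 0.

Suppose instead that $c_3'>c_2$. The boundary terms of $k'$ vanish, and $J^2\psi'$ has mean zero on the $b$-adic intervals of length $b^{1-c_3'}$. Since $J^2\psi$ has Lipschitz constant at most $b^{1-c_1}$, the inner product is $O(b^{-\mu_2(k')-c_1-c_3'})$. Together with Cauchy–Schwarz for $c_3'\le c_2$, this gives the bound $O(b^{-\mu_2(k)-\mu_2(k')-\xi(k,k')})$ in all cases.

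For general $d$, the space and the representers are tensor products, so these bounds multiply. This proves (a). Part (b) follows because the largest eigenvalue of a Gram matrix is at most its largest absolute row sum. □

## 3. VARIANCE AND MEMORY EFFECTS

### 3.1 Example

We begin with ASM scrambling itself. Put $\lambda=2+\log_b(b-1)$, so that $2\le\lambda<3$.

PROPOSITION 3.1. *Apply ASM scrambling to the first $n=b^m$ points of a classical sequence, with $m\ge1$. Then $V(\hat I)=O(\|f\|_{W^2}^2\,n^{-\lambda}m^{d-1})$ for $f\in W^2$. For a Sobol' or Faure sequence with $d\ge2$, and $f(x)=x_1x_2$,*
$$V(\hat I)\ge\frac{b-1}{16b^2}\,n^{-\lambda}.$$

**Proof:** For the lower bound we have $p_1=z$ and $p_2=z-1$. The first coordinate of $a_i$ has the digits of $i$, and the first digit of the second coordinate is their sum. With probability $(b-1)^{1-m}$, the first coordinate is scrambled with $h_1=\dots=h_m$. Before the shift, its $m$th scrambled digit is then a fixed nonzero multiple of the first scrambled digit of coordinate 2. So there is a dual vector with nonzero digits at just these two places.

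The Walsh coefficient of $x$ at a single digit $k_c\ne0$ is $b^{-c}/(\omega^{-k_c}-1)$, of modulus at least $b^{-c}/2$. Now (1) gives $V(\hat I)\ge(b-1)^{1-m}b^{-2m-2}/16$.

For the upper bound, fix a dual vector $v$ of the unscrambled net. In each coordinate, the corresponding scrambled dual vector has $k_c=v_c/h_c-v_{c+1}/h_{c+1}$. Its position $c_1$ is that of $v$. If $c_1\geq1$, the event $c_2=l$ allows at most one value for each $h_c$ with $l<c<c_1$, given $h_{c_1}$. Hence
$$E\bigl(b^{-2c_1-2c_2}\bigr)\le\sum_{l\ge0}b^{-2c_1-2l}(b-1)^{l+1-c_1}=O(b^{-\lambda c_1}).$$
The coordinates are independent. By Lemmas 2.4 and 2.5(a), the variance is at most a constant times
$$\|f\|^2_{W^2}\sum_{D\ge1}(m+D+1)^{d-1}b^{D-\lambda(m+D)}.\qquad\Box$$

For Sobol' points, the variance for the product of the first two coordinates is therefore at least $1/(64n^2)$.

### 3.2 Lower bound

The next proof adapts the sphere packing bound for linear codes [MacWilliams and Sloane 1977]. It does not require the points to be a net.

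PROPOSITION 3.2. *Suppose that the first coordinates of $a_0,\dots,a_{n-1}$ have no nonzero digits beyond position $m'$. Apply any affine matrix scramble with memory at most $r$, and let $f(x)=\exp(x_1)$. Then for each integer $\ell\ge1$,*
$$V(\hat I)\ge\bigl(3b^{m'+L}\bigr)^{-4\ell},\qquad L=\ell\bigl(\lfloor b^{r/\ell}\rfloor+1\bigr).$$
*In particular, for the first $n=b^m$ points of a classical sequence,*
$$V(\hat I)\ge\bigl(3\,b^{\,e_1+b^r}\bigr)^{-4}\,n^{-4}. \tag{3}$$

**Proof:** Fix $M_1$, and restrict its rows $m'+1,\dots,m'+L$ to the first $m'$ columns. They span a space with at most $b^r$ elements. Split them into $\ell$ groups of equal size. There are more than $b^r$ ways to select one row from each group, so two selections have the same sum.

The difference of these selections is an index $k\ne0$, supported in the first coordinate, with $\mathrm{wal}_k(Ma_i)=1$ for all $i$. It has at most $2\ell$ nonzero digits, all at positions up to $m'+L$.

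The digits of a uniform variable are independent, so
$$\hat f(k)=\prod_{c\ge1}\frac1b\sum_{a=0}^{b-1}\exp(ab^{-c})\,\omega^{-k_{1c}a}.$$
A factor with $k_{1c}=0$ is at least 1. Any other factor has modulus
$$\frac{\exp(b^{1-c})-1}{b\,|\exp(b^{-c})\omega^{-k_{1c}}-1|}\ge\frac{b^{-c}}3 .$$
Thus $|\hat f(k)|^2\ge(3b^{m'+L})^{-4\ell}$ whatever $M_1$ is, and (1) gives the result. For (3), take $\ell=1$ and $m'=m+e_1-1$. □

### 3.3 Spacing of the dual digits

To attain (3) we must exclude dual vectors, like the one in Section 3.1, whose last nonzero digits are isolated. This has to be done for all shapes at once. We use a determinant over $\mathbb Z_b[z^q]$, where $q$ is a power of $b$. It plays the part of the Wronskian in the work of Brownawell and Masser [1986] on vanishing sums. We will often use the identity $G(z)^q=G(z^q)$.

*Definition 3.3.* Fix $\alpha\ge2$ and put $B=9b\alpha^2de$. For a power $q$ of $b$, a polynomial is *$(j,q)$-simple* if it is nonzero and has the form
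$$s(z)=\sum_{i=1}^{\alpha-1}G_i(z^q)\,y_i(z)\,p_j(z)^{\rho_i},\qquad \deg G_i\le B,\quad\deg y_i<e_j,\quad0\le\rho_i<q. \tag{4}$$

LEMMA 3.4. *Let $k$ be a dual vector of excess $D$ for a shift register scramble of a classical sequence. Suppose that the $\gamma_j$ are pairwise coprime, and that no $\gamma_j$ divides a $(j,q)$-simple polynomial with $q\le D+\Lambda$. Then*
$$\sum_jc_{j\alpha}\ge m-\frac D{4\alpha}-4\alpha d\Lambda, \tag{5}$$
$$\mu_\alpha(k)\ge\alpha m+\frac{3D}4-4\alpha^2d\Lambda. \tag{6}$$

**Proof:** Put $T=8\alpha^2de$, and let $q$ be the largest power of $b$ not exceeding $1+(D+\alpha d\Lambda)/T$. Then $q\le D+\Lambda$ and $D+\alpha d\Lambda<bTq$. Let $\mathcal A=\mathbb Z_b[z^q]$. We view each polynomial as a column of $q$ entries from $\mathcal A$, using the basis $1,z,\dots,z^{q-1}$.

Put $\bar A_j=q\lceil A_j/q\rceil$, $P=\prod_jp_j^{\bar A_j}\in\mathcal A$ and $\Gamma_j=\Gamma/\gamma_j$. With $R$ from Lemma 2.4,
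$$\varphi_0=\Gamma PR$$
is a nonzero polynomial of degree below $D+\Lambda+qe$. For each $j$ and each $\nu<\alpha$ with $c=c_{j\nu}>0$, put
$$\varphi_{j\nu}=\Gamma_j\,y_{jc}\,p_j^{\rho},\qquad 0\le\rho<q,\quad\rho\equiv-\lceil c/e_j\rceil\pmod q .$$
These have degree below $\Lambda+qe$.

Subtract from $\gamma_jR$ the terms of $\langle k\rangle_j$ at the positions $c_{j\nu}$ with $\nu<\alpha$. By (2), what remains has a pole of order at most $l_j=\lceil c_{j\alpha}/e_j\rceil$ at $p_j$. Multiplication by $\Gamma_jP$ turns each subtracted term into an $\mathcal A$-multiple of the corresponding $\varphi_{j\nu}$. Therefore
$$\varphi_0\in\sum_\nu\mathcal A\,\varphi_{j\nu}+p_j(z^q)^{\tau_j}\,\mathbb Z_b[z],\qquad\tau_j=\Bigl\lfloor\frac{\bar A_j-l_j}q\Bigr\rfloor, \tag{7}$$
and $qe_j\tau_j\ge e_jA_j-c_{j\alpha}-qe_j$.

Let $\varphi_1,\dots,\varphi_u$ be a maximal $\mathcal A$-linearly independent subset of all the $\varphi_{j\nu}$. Then $1\le u\le\alpha d-1$. Every minor of the matrix with columns $\varphi_0,\dots,\varphi_u$ has degree in $z$ at most
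$$D+\alpha d(\Lambda+qe)\le q(bT+\alpha de)\le qB. \tag{8}$$

We claim that these columns are independent. Otherwise Cramer's rule gives $\Delta_0\varphi_0=\sum_{i\ge1}\Delta_i\varphi_i$, where the $\Delta_i$ are minors up to sign and $\Delta_0\ne0$. Grouping the terms by coordinate gives
$$\Delta_0\,\Gamma\,PR=\sum_j\Gamma_js_j .$$
By (8), each $s_j$ is zero or $(j,q)$-simple, and some $s_j$ is nonzero. Because $PR$ is a polynomial, $\gamma_j$ divides the left side. It also divides $\Gamma_i$ for $i\ne j$ and is coprime to $\Gamma_j$. So it divides $s_j$, contrary to the hypothesis.

Hence some minor $\Delta$ of order $u+1$ is nonzero. As a function of its first column it is $\mathcal A$-linear, and by maximality it vanishes on every $\varphi_{j\nu}$. By (7), $\Delta$ is divisible by $p_j^{q\tau_j}$ for every $j$. Comparing degrees,
$$m+D-\sum_jc_{j\alpha}-qe\le\deg\Delta\le D+\alpha d(\Lambda+qe).$$
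Our choice of $q$ gives $(\alpha d+1)qe\le2\alpha de+(D+\alpha d\Lambda)/(4\alpha)$. Since $e\le\Lambda$, we obtain (5). Finally, $\mu_\alpha(k)\ge m+D-e+(\alpha-1)\sum_jc_{j\alpha}$, which gives (6). □

Coprimality is easy to arrange. Suppose that every irreducible factor of $g_j$ has degree $\delta_j$. If $\zeta$ is a root of $\gamma_j$, then $p_j(\zeta)$ has degree $\delta_j$ over $\mathbb Z_b$. So every irreducible factor of $\gamma_j$ has its degree in
$$\{\delta_j,2\delta_j,\dots,e_j\delta_j\}. \tag{9}$$
These sets are disjoint when the $\delta_j$ are distinct primes greater than $e$.

### 3.4 Bounded memory

PROPOSITION 3.5. *Take a classical sequence in any dimension $d$. Let $g_1,\dots,g_d$ be any irreducible polynomials with constant term 1 whose degrees are distinct primes greater than $36bde$. Under the resulting shift register scramble there is a constant $K_0$ such that*
$$V(\hat I)\le K_0\,\|f\|_{W^2}^2\,n^{-4}$$
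*for all $f\in W^2$ and all $n=b^m$. No affine matrix scramble of this sequence with bounded memory attains $o(n^{-4})$ for $f(x)=\exp(x_1)$.*

In this subsection implied constants may also depend on the $g_j$.

For $\alpha=2$ we have $B=36bde$, and a simple polynomial is a product $G(z)^qy\,p_j^\rho$. Its irreducible factors have degree at most $B$. By (9), no $\gamma_j$ divides it, and the $\gamma_j$ are pairwise coprime. So Lemma 3.4 applies to every dual vector, and gives
$$\mu_2(k)\ge2m+\tfrac34D-O(1),\qquad0\le e_jA_j-c_{j2}=O(D)\quad\text{for all }j. \tag{10}$$
With Lemma 2.5(a), this already yields the rate $n^{-4}m^{d-1}$. To remove the factor $m^{d-1}$, we show that few shapes interact in Lemma 2.5(b).

Write $|A-A'|=\sum_je_j|A_j-A'_j|$. Fix a dual vector $k$ of shape $A$ and excess $D$. Call a shape $A'$ of excess $D$ a *neighbor* if some dual vector $k'$ of shape $A'$ is linked to $k$ and has $\xi(k,k')\le|A-A'|/(4d)$.

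LEMMA 3.6. *Under the assumptions of Proposition 3.5, $k$ has $O(D^d)$ neighbors.*

**Proof:** The *height* of a rational function is the larger of the degrees of its numerator and denominator in lowest terms. Height is subadditive under sums, products and quotients. A nonzero function cannot have a zero or pole at $p_j$ of order greater than its height. We also use repeatedly that $\sum_je_j(A'_j-A_j)=0$ for shapes of equal excess.

*Step 1. For each $H\ge1$ there are $O(D^d)$ neighbors with $H\le|A-A'|<2H$.*

We may assume that $H/D$ exceeds a large constant, since otherwise only $O(D^d)$ shapes are in range. For such a neighbor, choose $j$ with $e_j(A_j'-A_j)\ge|A-A'|/(2d)$. Then
$$c'_{j3}\le c_{j2}+\xi(k,k')\le e_jA'_j-H/(4d).$$
Let $S$ be $p_j^{A'_j}$ times the sum of the terms of $\langle k'\rangle_j$ at positions $c'_{j1}$ and $c'_{j2}$. By (10), $S$ is a polynomial of degree $O(D)$. Put $\eta=\lfloor H/(4de)\rfloor$. Then (2) gives
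$$\gamma_jQ'\Big/\prod_{i\ne j}p_i^{A'_i}\equiv S\pmod{p_j^\eta},$$
and the left side is a unit at $p_j$. So $\prod_{i\ne j}p_i^{A'_i}$ is congruent to a unit of height $O(D)$.

Let $A''$ be another such neighbor with the same $j$. For some $F$ of height $O(D)$, the function
$$\prod_{i\ne j}p_i^{A'_i-A''_i}-F$$
has order at least $\eta$ at $p_j$. Its height is at most $|A'-A''|+O(D)$. If $|A'-A''|\le H/(8de)$ it must vanish, and then $|A'-A''|=O(D)$.

The ball of radius $2H$ about $A$ is covered by $O(1)$ sets of diameter $H/(8de)$. Each holds $O(D^d)$ of these neighbors for each $j$. This proves Step 1.

*Step 2. There is a constant $K\ge2$ with the following property. If neighbors $A'$ and $A''$ lie at distances $h\ge D$ and $H\ge Kh$ from $A$, then some $e_jA_j$ lies in $[h,KH]$.*

Suppose that none does. Call $j$ *large* if $e_jA_j>KH$. The other indices have $e_jA_j<h$. The implied constants in this step do not depend on $K$.

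Let $R,R',R''$ correspond to $k,k',k''$. The functions $F'=1-R'/R$ and $F''=1-R''/R$ are nonzero, with heights $O(h)$ and $O(H)$. For a large $j$, put
$$U=p_j^{A_j}\gamma_jR,\qquad S'=p_j^{A_j}\langle k-k'\rangle_j,\qquad S''=p_j^{A_j}\langle k-k''\rangle_j .$$
The function $U$ is a unit at $p_j$. By linkage and (10), the nonzero digits of $k-k'$ in coordinate $j$ lie within $O(h)$ of position $e_jA_j$. So $S'$ has height $O(h)$. Likewise $S''$ has height $O(H)$.

By (2), both $UF'-S'$ and $UF''-S''$ have order at least $A_j$ at $p_j$. For large $K$ this forces $S'\ne0$, because $F'$ cannot vanish to that order. Moreover
$$S''F'-S'F''=(UF'-S')F''-(UF''-S'')F'$$
has height $O(H)$ and order at least $A_j-O(H)$. For large $K$ it is therefore zero, and $F''=S''F'/S'$.

Now let $i\ne j$. Since $S''$ has no pole at $p_i$, any pole of $F''$ there has order $O(h)$. The same is then true of $R''/R$. Thus
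$$A''_i-A_i\le O(h)\qquad\text{for all }i\ne j. \tag{11}$$

There are three cases. If two indices are large, then (11) holds for every $i$. If exactly one index $j$ is large, then $|A_i''-A_i|=O(h)$ for $i\ne j$, by (11) and $e_iA_i<h$. If none is large, then $A_i''-A_i>-h$ for all $i$. In each case $\sum_ie_i(A_i''-A_i)=0$ gives $H=O(h)$. This contradicts $H\ge Kh$ when $K$ is large enough.

*Step 3.* Among the distances from $A$ to its neighbors, let $h_1$ be the least one that is at least $D$. Let $h_{i+1}$ be the least one exceeding $Kh_i$. The intervals $[h_{2i-1},Kh_{2i}]$ are disjoint, and by Step 2 each contains some $e_jA_j$. So the list has at most $2d+1$ terms.

Every neighbor lies at a distance below $D$ or in some $[h_i,Kh_i]$. Step 1, applied $O(1)$ times, finishes the proof. □

**Proof of Proposition 3.5:** Let $\mathcal K_D$ be the set of dual vectors of excess $D$. For $k\in\mathcal K_D$, we separate the neighbors from the other shapes. Lemmas 2.4 and 3.6 give
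$$\sum_{\substack{k'\in\mathcal K_D\\ \text{linked to }k}}b^{-\xi(k,k')}\le b^D\Bigl(O(D^d)+\sum_{A'}b^{-|A-A'|/(4d)}\Bigr)=O(b^DD^d).$$
Apply Lemma 2.5(b) to each $\mathcal K_D$, and use (1) and (10):
$$V(\hat I)=O\Bigl(\|f\|_{W^2}^2\sum_{D\ge1}b^{-4m-3D/2}\,b^DD^d\Bigr)=O\bigl(\|f\|_{W^2}^2\,n^{-4}\bigr).$$
The last assertion is (3). □

### 3.5 Growing memory

By (3), improving the exponent 4 takes at least a multiple of $\log n$ states. We now show that a power of $\log n$ is enough for any exponent. The $g_j$ will be generator polynomials of BCH codes [MacWilliams and Sloane 1977]. The use of Hamming weights in dual nets goes back to Chen and Skriganov [2002].

We need the BCH bound, which follows from the Vandermonde determinant. If $\beta$ is a primitive element of $GF(b^\delta)$, then a nonzero polynomial of degree below $b^\delta-1$ that vanishes at $w$ consecutive powers of $\beta$ has more than $w$ terms.

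PROPOSITION 3.7. *Fix a classical sequence and an integer $\alpha\ge3$. There is a constant $\kappa$ such that, for all large $m$, the shift register scramble constructed below has memory $O(\log m)$ and*
$$V(\hat I)=O\bigl(\|f\|_{W^\alpha}^2\,n^{-2\alpha}m^\kappa\bigr)$$
*for $f\in W^\alpha$ and $n=b^m$. Conversely, if affine matrix scrambles of this sequence attain $O(n^{-4-\epsilon})$ for $\exp(x_1)$, with $\epsilon>0$, then their memory is at least $\log_bm$ minus a constant.*

**Proof:** The converse follows from (3), which forces $b^r\ge\epsilon m/4-O(1)$.

For the construction put $w=(\alpha e(B+1))^{e^2}$. Let $\delta_1,\dots,\delta_d$ be the $d$ smallest primes exceeding $2\log_bm$, and let $\beta_j$ be primitive in $GF(b^{\delta_j})$. Take $g_j$ to be the least common multiple of the minimal polynomials of $\beta_j,\dots,\beta_j^w$, scaled so that $g_j(0)=1$.

For large $m$, none of these powers lies in $\mathbb Z_b$, so each has degree $\delta_j$. By (9), the $\gamma_j$ are pairwise coprime. By Bertrand's postulate, $\Lambda\le ew\max_j\delta_j=O(\log m)$.

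We verify the remaining hypothesis of Lemma 3.4 for $D\le2\alpha m$. Suppose that $\gamma_j$ divides a simple polynomial $s$ as in (4), with $q\le D+\Lambda=O(m)$. We will find a multiple of $s$ that is a polynomial in $X=p_j(z)$ with few terms.

Let $v=(1,z,\dots,z^{e_j-1})^{\mathsf T}$, and let $v^{(q)}$ be its entrywise $q$th power. Then $zv=\Phi(X)v$ for a companion matrix $\Phi(X)$ with entries of degree at most 1 in $X$. Taking $q$th powers gives $z^qv^{(q)}=\Phi(X^q)v^{(q)}$. So $v\otimes v^{(q)}$ is an eigenvector, with eigenvalue $s$, of the $e_j^2\times e_j^2$ matrix
$$N(X)=\sum_{i=1}^{\alpha-1}X^{\rho_i}\,y_i(\Phi(X))\otimes G_i(\Phi(X^q)).$$
At most $\alpha e(B+1)$ distinct powers of $X$ occur in the entries of $N$, all with exponents $O(m)$. Each coefficient of the characteristic polynomial of $N$ therefore has at most $w$ terms and degree $O(m)$.

Let $\chi(X)$ be the lowest nonzero coefficient. Since $s\ne0$ is a root of the characteristic polynomial, $s$ divides $\chi(p_j(z))$. Hence $g_j(p_j(z))$ divides $\chi(p_j(z))$, and so $\chi$ vanishes at $\beta_j,\dots,\beta_j^w$. As $b^{\delta_j}>m^2$, this contradicts the BCH bound for large $m$.

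Thus (6) holds for $D\le2\alpha m$. For larger $D$ we use $\mu_\alpha(k)\ge m+D-e$. By (1) and Lemmas 2.4 and 2.5(a), the variance is at most a constant times $\|f\|^2_{W^\alpha}$ times
$$\sum_{D\le2\alpha m}(m+D+1)^{d-1}b^{-2\alpha m-D/2+8\alpha^2d\Lambda}+\sum_{D>2\alpha m}(m+D+1)^{d-1}b^{-2m-D}.$$
This is $O(n^{-2\alpha}m^\kappa)$, because $\Lambda=O(\log m)$. □

For the binary van der Corput sequence, the two bounds identify the best exponent for every power of $\log n$.

PROPOSITION 3.8. *Let $\theta\ge0$ and $\ell=\lfloor\theta\rfloor$. Consider affine matrix scrambles of the first $n=2^m$ van der Corput points that have $O(m^\theta)$ states. Every such family has $V(\hat I)\ge n^{-4\ell-4-o(1)}$ for $f(x)=\exp(x)$. One such family has $V(\hat I)\le n^{-4\ell-4+o(1)}$ for every fixed $f\in W^{2\ell+2}$.*

**Proof:** For the lower bound, apply Proposition 3.2 with $\ell+1$ in place of $\ell$. Then $L=O(m^{\theta/(\ell+1)})=o(m)$.

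For the upper bound put $\alpha=2\ell+2$, and let $\delta$ be least with $2^\delta>(2\alpha+1)m$. Let $\beta$ be primitive in $GF(2^\delta)$, and let $g$ be the least common multiple of the minimal polynomials of $1,\beta,\dots,\beta^{2\ell}$. Because $\beta^{2i}$ is conjugate to $\beta^i$, we have $\Lambda=\deg g\le1+\ell\delta$. The register has $O(m^\ell)$ states.

Once $m\ge\Lambda$, (2) gives $\langle k\rangle_1=gQz^{-m-D}$. The nonzero digits of $k$ then all lie beyond position $m-\Lambda$. For $D\le2\alpha m$ there are at least $\alpha$ of them, by the BCH bound. So $\mu_\alpha(k)\ge\alpha m+D-\alpha\Lambda$ for these $D$, and we sum as in Proposition 3.7. □

### 3.6 Discussion

When $\ell=0$, the last construction is $g=1+X$, which is ASM scrambling. Its local antithetic property is thus a parity check on the dual vectors. Replacing the parity check by an extended Hamming code raises the exponent from 4 to 8, at the cost of $O(\log n)$ states.

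Inequality (6) also has a deterministic meaning. Before the shift, the points of Proposition 3.5 form an order 2 digital sequence in the sense of Dick [2008], with quality parameter at most $16d\Lambda$. Those of Proposition 3.7 form order $\alpha$ nets with quality parameter $O(\log m)$. Both keep the dimension and the ordinary $t$-value of the original points.

These results concern rates. The register lengths in Propositions 3.5 and 3.7 were chosen to keep the proofs short, and the resulting constants are far too large for practical use. Also, only the shift is random. As with binary ASM scrambling, an unfavorable integrand chosen for a given $n$ can then have the variance of a single Monte Carlo observation.

## 4. CONCLUSIONS

For Sobol', Faure and Niederreiter points in a prime base, $n^{-4}$ is exactly the best variance rate on $W^2$ for matrix scrambles with bounded memory, in every dimension. The striped matrix attains it for the van der Corput sequence but fails for two-dimensional Sobol' and Faure points. Longer shift registers attain it for all $d$. Extra randomness in the matrix cannot improve the rate while the memory stays bounded. Memory of order $\log\log n$ gives any prescribed exponent for smooth enough integrands.

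We do not know the shortest registers that give $n^{-4}$, or whether the exact exponents of Proposition 3.8 persist for $d>1$. The logarithmic factor in Proposition 3.7 may be removable. Finally, Proposition 3.2 uses linearity, and it is open whether a nonlinear scramble with boundedly many states can beat $n^{-4}$ along a whole sequence.
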